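# The Price of a Taylor Order in Fused Piecewise Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise sparse attention (PISA) replaces skipped key blocks by Taylor expansions about their centroids. Its authors found the block-wise first-order term too expensive to load and shared one matrix among all blocks, which leaves an error linear in the block radius. We determine what it costs to remove this error. Our model is a fused kernel over the reals, with tame (o-minimal) operations. Routing and separate score and key-value precomputation are free, no intermediate result is written back, and loads and special-function calls are charged. For $L$ tokens in $N$ blocks of size $B$, head dimension $d$ and $M$ on-chip words, accuracy through a fixed Taylor order $p$ has optimal cost

$$LN\Big(1+\frac dM\min\big\{Bd,\ d^p+\sqrt{Md^p}\big\}\Big)$$

up to a factor $O(d^\gamma)$, for any $\gamma>0$. This holds when $B>\max\{1,p\}$, $d\lesssim M\lesssim Ld$, and $N$ exceeds a polynomial in $d$. For $B\asymp d$ and $M\asymp d^2$, first order is about $\sqrt d$ times dearer than zeroth order and about $\sqrt d$ times cheaper than dense attention. Second order costs as much as dense attention. The first-order upper bound uses fast matrix multiplication and is not a practical proposal.

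## 1 Introduction

Long token sequences make attention the main expense of diffusion transformers. Block-sparse methods evaluate only a few key blocks for each query. PISA, by Li et al. [1], also estimates the other blocks from their centroids.

The error bound of PISA [1, Theorem 3.1] has two terms. One is a Taylor remainder, quadratic in the block radius. The other is linear in the radius, and arises because the first-order matrix $H_j$ of each block is replaced by a common average $\bar H$. Li et al. argue that keeping every $H_j$ is memory-bound. Their implementation of it runs at $0.91$–$0.96\times$ the speed of the dense baseline.

This evidence leaves two questions open. (1) Could a better router, summary or schedule remove the linear term at PISA's cost? (2) If not, does removing it really cost as much as dense attention?

We answer both in a real-arithmetic model of PISA's architecture: a prepare phase followed by one fused kernel, charged for loads and special-function calls. When $B\asymp d$ and $M\asymp d^2$, both answers are no. Under the parameter conditions of Section 3.3, our contributions are these.

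1. We prove a lower bound for every fixed Taylor order. The kernel need not compute any prescribed intermediate quantity, and it may evaluate any number of blocks exactly.
2. We construct kernels that meet the bound within a factor $O(d^\gamma)$ on polynomially long sequences. At the scaling above, the price of first order is $\sqrt d$, up to that factor.
3. For $B\le d$, we show that first order forces dense key-value traffic if there are only $O(1)$ score operations per query–block pair. Second order forces it however many are allowed.

## 2 Related Work

**Compensated Sparse Attention.** PASA [2] shares first-order matrices within groups of blocks. Multipole Semantic Attention [3] and SPADE [4] adapt their summaries to pooled queries. These works design particular summaries. Our lower bound permits any tame summary of the keys, values and query-block means.

**Memory Complexity of Attention.** FlashAttention moves $O(L^2d^2/M)$ words [5]. Saha and Ye [7] match this for $M\ge d^2$, for algorithms that compute the entries of $QK^\top$. Papp, Sobczyk and Zouzias [8] give nearly tight bounds for the Alman–Song approximation, with nontrivial lower bounds specific to that algorithm. These are the closest results. Their models allow write-back, which ours forbids, but their lower bounds do not cover a method that is free to choose how it approximates. Space bounds for attention sketches [9, 10] do not allow later access to the tokens.

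**Techniques.** Cutting a computation into segments and counting outputs goes back to Grigoriev and to Borodin and Cook; see Abrahamson [11]. Differential rank as a measure of communication is due to Abelson [12], and transcendence-degree arguments are classical [13]. Our hard values use the Wronskian subspace design of Guruswami and Kopparty [14]. The first-order term is a matricized tensor times Khatri–Rao product, whose classical tilings are known [15, 16]. What we add is a joint bound on score work and key-value traffic that survives the small-radius limit, and a fused kernel that nearly attains the resulting total cost.

## 3 Methodology

### 3.1 Preliminaries

Let $Q,K,V\in\mathbb R^{L\times d}$ with $L=NB$. Write $k_{j,n},v_{j,n}$ for the tokens of block $j$, and $\bar k_j$ for its centroid. The matrices of block means are $\bar Q$ and $\bar K$. Put

$$o_t^\star=\frac{\sum_{j,n}e^{q_t\cdot k_{j,n}}v_{j,n}}{\sum_{j,n}e^{q_t\cdot k_{j,n}}},\qquad \alpha_{tj}=e^{q_t\cdot\bar k_j},\qquad \pi_{tj}=\frac{\alpha_{tj}}{\sum_{j'}\alpha_{tj'}}.$$

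**Order.** Consider keys $k_{j,n}=c_j+\varepsilon\delta_{j,n}$ with $\sum_n\delta_{j,n}=0$. A method has *order $p$* if, for all fixed $Q,V,c,\delta$, its outputs satisfy

$$\hat o_t-o_t^\star=o(\varepsilon^p)\qquad(\varepsilon\to0^+).$$

PISA's guarantee gives order 0. The same guarantee without its linear term would give order 1.

**Block-wise expansion.** Let $\phi_1,\dots,\phi_D$ be the $D=\binom{d+p}{p}$ monomials of degree at most $p$. Give every value an extra coordinate, numbered 0 and equal to 1. Define $H$ and $Y$ by

$$\sum_n\sum_{s\le p}\frac{(q\cdot(k_{j,n}-\bar k_j))^s}{s!}\,v_{j,n,i}=\sum_a\phi_a(q)H_{jai},\qquad Y_{ti}=\sum_{j,a}\alpha_{tj}\phi_a(q_t)H_{jai}.\tag{1}$$

The output $Y_{ti}/Y_{t0}$ has order $p$. We return 0 if $Y_{t0}=0$, which does not happen for small $\varepsilon$. For $p=1$, this is the block-wise formula of [1] with no exact blocks.

**Key Insight.** Suppose the chip holds a tile of outputs with $M/b$ rows and $b$ columns. The rows involve $NM/b$ scores. The columns involve about $N\min\{Bd,bd^p\}$ key-value parameters. Narrow tiles thus trade key-value traffic for repeated score work, and the two balance at $b\approx\sqrt{M/d^p}$. We prove that no kernel beats this count by more than a constant factor, whether or not it uses tiles.

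### 3.2 Fused Kernels

**Formulation.** A fused kernel has three parts.

- **Prepare phase.** It builds two read-only tables of any finite size. The *score table* is a function of $(Q,\bar K)$. The *key-value table* is a function of $(K,V,\bar Q)$.
- **Router.** It sees all of $(Q,K,V)$ and selects one of finitely many straight-line programs.
- **Program.** It starts with $M$ empty real registers. It may load a table entry, perform arithmetic with real constants, call a univariate special function such as $\exp$, or store an output entry. Each output is stored once, in any order, and is never read back.

Tables, router and special functions must be *tame*: definable in one o-minimal expansion of the real exponential field [19]. This includes any finite combination of arithmetic, comparisons, exponentials, logarithms, roots, singular value decompositions and top-$k$ selections. Without such a condition, one real word could encode a whole table.

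Let $T_{\rm kv}$ count loads from the key-value table. Let $T_{\rm s}$ count *score operations*, meaning score-table loads and special-function calls. The *cost* is the worst-case value of $T_{\rm kv}+T_{\rm s}$. Preparation, routing and arithmetic are free. Special functions are charged because GPUs evaluate them much more slowly than matrix arithmetic [6].

PISA and FlashAttention-2 fit this model when their thread blocks are run in sequence. With tiles of $\Theta(M/d)$ queries, PISA's approximate branch costs $O(LN(1+d^2/M))$.

### 3.3 Cost Analysis

Throughout, $p\ge0$ is fixed and

$$d\ge2,\qquad B>\max\{1,p\},\qquad N\ge4d,\qquad 20d\le M\le Ld/12.\tag{2}$$

Implied constants depend only on $p$, and on $\gamma$ or $\kappa$ where these occur. The proofs are in Appendices A and B.

> **Theorem 3.1 (Price of a Taylor Order).** Assume (2), and put
> $$\Lambda=\min\{Bd,\ d^p+\sqrt{Md^p}\},\qquad \mathsf C_p=LN(1+d\Lambda/M).$$
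> Every fused kernel of order $p$ has cost $\Omega(\mathsf C_p)$.
>
> For every $\gamma>0$ there is $C=C(p,\gamma)$ such that, if $N\ge d^C$, some fused kernel of order $p$ has cost $O(d^\gamma\mathsf C_p)$. If $p=0$, or if $p\ge2$ and $B\le d$, cost $O(\mathsf C_p)$ is attainable under (2) alone.

The lower bound follows from a trade-off between the two resources. Put $r=\lfloor B/(p+1)\rfloor$. Let $b_{\max}=d$ if $p=0$, and $b_{\max}=\min\{d,r\}$ otherwise.

> **Theorem 3.2 (Score–Traffic Trade-off).** Assume (2), and let $1\le b\le b_{\max}$ be an integer. There is an integer $S=\Omega(\min\{Bd,bd^p\})$ such that every fused kernel of order $p$ has an input on which
> $$T_{\rm s}\ge 3LN/16,\qquad T_{\rm kv}\ge 3NS/4,\tag{3}$$
> and, if $M\le NS/4$,
> $$\frac MS\,T_{\rm kv}+(b-1)\,T_{\rm s}\ge\frac{LNd}{36}.\tag{4}$$

**Corollary 3.3 (Dense Traffic).** Assume (2) and $B\le d$. A fused kernel has worst-case $T_{\rm kv}=\Omega(L^2d^2/M)$ in each of these cases:

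- (a) it has order 1 and always uses $T_{\rm s}\le\kappa LN$, for a constant $\kappa\ge1$;
- (b) it has order 2, with no limit on $T_{\rm s}$.

Part (a) confirms the diagnosis in [1] for kernels that do a bounded amount of score work per query–block pair. The next kernel escapes it by doing more.

### 3.4 Kernel Implementation

Lotti and Romani [17] proved that $\omega(1,1,k)-k\to1$ as $k\to\infty$, where $\omega$ is the exponent of rectangular matrix multiplication. This exponent is symmetric in its arguments. Taking tensor powers of one algorithm therefore gives the following statement.

For each $\gamma>0$ there are integers $k\ge1$ and $g_0\ge2$ such that, whenever $g$ is a power of $g_0$, the product of a $g\times g^k$ matrix $A$ and a $g^k\times g$ matrix $G$ can be written as

$$(AG)_{xy}=\sum_{\rho=1}^Rw_{\rho xy}A_\rho G_\rho,\qquad R\le g^{k+1+\gamma}.\tag{5}$$

Here $A_\rho$ and $G_\rho$ are fixed linear combinations of the entries of $A$ and of $G$. The identity also holds when the entries are matrices.

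Fix $b\le d$, and partition the indices of (1) as follows, padding with zeros.

- A *tile* has $gb^2$ queries, in $g$ groups of $b^2$. Query $(x,\tau)$ is number $\tau$ in group $x$.
- A *run* has $g^{k+1}b$ blocks, in $g^k$ groups of $gb$.
- A *chunk* has $gb$ monomials, in $g$ groups of $b$. Monomial $(y,a)$ is number $a$ in group $y$.
- A *slice* has $b$ output columns, together with column 0.

For each combination, let $A$ be the matrix of scores $\alpha_{tj}$, cut into entries of size $b^2\times gb$. Let $G$ be the matrix of moments $H$, with rows indexed by blocks, cut into entries of size $gb\times b(b+1)$.

The product $AG$ need not fit on chip. We avoid forming it by folding the coefficients $w$ into the query monomials:

$$E_\rho[(x,\tau),a]=\sum_yw_{\rho xy}\,\phi_{(y,a)}(q_{(x,\tau)}).$$

> **Algorithm 1: Narrow-Tile Forward Pass**
>
> *Prepare.* Put all $A_\rho,E_\rho$ in the score table and all $G_\rho$ in the key-value table.
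>
> For each tile and slice:
> 1. Set the on-chip accumulators $Y$ to zero.
> 2. For each run, chunk and $\rho\le R$, load $A_\rho,G_\rho,E_\rho$ and update
> $$Y[(x,\tau),i]\mathrel{+}=\sum_aE_\rho[(x,\tau),a]\,(A_\rho G_\rho)[\tau,(a,i)].$$
> 3. Store $Y[t,i]/Y[t,0]$.

## 4 Comparison and Ablations

Table 1 evaluates the bounds at a scaling modeled on common settings such as $B=64$ and $d=128$. We report no experiments.

**Table 1.** Cost divided by $LN$, for $B\le d$, $B\asymp d$, $M\asymp d^2$ and $N\ge d^{C(p,\gamma)}$.

| Accuracy | Class of algorithms | Cost $/\,LN$ |
|---|---|---|
| Order 0 | fused | $\Theta(1)$ |
| Order 1 | fused, $T_{\rm s}=O(LN)$ | $\Theta(d)$ |
| Order 1 | fused, score table holds only $Q$ | $\Omega(d^{1/2})$, $O(d^{2/3})$ |
| Order 1 | fused | $\Omega(d^{1/2})$, $O(d^{1/2+\gamma})$ |
| Fixed order $\ge2$ | fused | $\Theta(d)$ |
| Exact | FlashAttention | $\Theta(d)$ |
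| Any fixed order | write-back allowed | $O(d^\gamma)$ |

**Effect of Fast Multiplication.** A polynomial saving remains with ordinary matrix products, using the tiling of [15, 16] and recomputing scores.

**Proposition 4.1.** Assume (2), $M\le d^3$ and $L\ge d^2$. There is a fused kernel of order 1 and cost $O(LNd^2/M^{2/3})$ that loads only queries, centroids and the moments in (1).

**Effect of Fusion.** The ban on write-back cannot be removed from Theorem 3.1.

**Proposition 4.2.** For fixed $p$ and $\gamma>0$, and $N\ge d^{C(p,\gamma)}$, formula (1) can be evaluated from the raw inputs in $O(LNd^\gamma)$ operations if scratch memory is available.

## 5 Conclusion

For fused real-arithmetic kernels with $B\asymp d$ and $M\asymp d^2$, removing PISA's linear error term multiplies the cost of compensation by essentially $\sqrt d$. Removing the quadratic term as well forfeits the whole asymptotic saving over dense attention.

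These are worst-case statements about shrinking block radius. They do not bound the cost of meeting a fixed tolerance, and the constants are too loose to predict speed at $d=128$. The first-order exponent remains between $1/2$ and $2/3$ when the score table may hold only $Q$.

## Appendix A. Analysis of the Lower Bound

**Notation.** Fix a kernel of order $p$ and an integer $b\le b_{\max}$. Let $\nu(x)=(1,x,\dots,x^{d-1})$. For $j\le N$ and $\beta\le b$, put $u_{j\beta}=\nu^{(\beta-1)}(j)$. For each $j$, these $b$ vectors are independent. Call their span $W_j$.

### A.1 Hard Inputs

Fix centroids $c_1,\dots,c_N$ that are linearly independent over $\mathbb Q$. In each query block, let the last query be minus the sum of the others, so that $\bar Q=0$. The other $L'\ge L/2$ queries are free, and we number them $1,\dots,L'$. From now on we count only outputs in free rows.

The keys and values depend on a parameter $\theta\in\mathbb R^n$.

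*Case $p\ge1$.* Put

$$h=\min\Big\{\lfloor r/b\rfloor,\ \binom{\lceil d/2\rceil+p-2}{p-1}\Big\},\qquad \sigma=h\lfloor d/2\rfloor.$$

The parameter consists of vectors $\theta_{j\beta l}\in\mathbb R^d$ for $\beta\le b$ and $l\le h$. For each of them, block $j$ receives the $p+1$ tokens

$$k=c_j+\varepsilon(i-p/2)\theta_{j\beta l},\qquad v=(-1)^{p-i}\tbinom pi u_{j\beta},\qquad 0\le i\le p.$$

These contribute $\alpha_{tj}\big(2\sinh(\varepsilon q_t\cdot\theta_{j\beta l}/2)\big)^pu_{j\beta}$ to the numerator. All remaining tokens have key $c_j$ and value 0. Put $f_{j\beta}(q)=\sum_l(q\cdot\theta_{j\beta l})^p$.

*Case $p=0$.* The parameter consists of scalars $\theta_{j\beta}$. All keys of block $j$ equal $c_j$. One value is $\sum_\beta\theta_{j\beta}u_{j\beta}$ and the rest are 0. Put $f_{j\beta}=\theta_{j\beta}$ and $\sigma=1$.

In both cases $\bar k_j=c_j$. Thus the score table depends only on $Q$, and the key-value table only on $(\theta,\varepsilon)$. Since the kernel has order $p$,

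$$\varepsilon^{-p}\hat o_t\longrightarrow F_t:=\frac1B\sum_j\pi_{tj}\sum_\beta f_{j\beta}(q_t)u_{j\beta}.\tag{6}$$

Set $S=b\sigma$. Then $S=\Omega(\min\{Bd,bd^p\})$. For $p\ge1$ this follows from $b\lfloor r/b\rfloor\ge r/2$ and the fact that the binomial coefficient is $\Omega(d^{p-1})$.

Write $\nabla$ for differentiation in $\theta$. Let $\psi_{j\beta}(z;\cdot)$ be the derivative of the polynomial $f_{j\beta}$ in direction $z\in\mathbb R^n$. It depends only on the coordinates of $z$ labeled $(j,\beta)$. We have

$$\nabla F_t\,z=\frac1B\sum_j\pi_{tj}\,y_j(z;q_t),\qquad y_j(z;q):=\sum_\beta\psi_{j\beta}(z;q)u_{j\beta}\in W_j.\tag{7}$$

For almost every $\theta$, each space $\Phi_{j\beta}=\{\psi_{j\beta}(z;\cdot):z\in\mathbb R^n\}$ has dimension at least $\sigma$. This is clear for $p=0$. For $p\ge1$, the space consists of the polynomials $\sum_l(q\cdot\theta_l)^{p-1}(q\cdot z_l)$, and it suffices to find one good $\theta$. Powers of linear forms span the forms of each degree. So we can choose the $\theta_l$ on the first $\lceil d/2\rceil$ coordinates with independent $(p-1)$-th powers. Letting the $z_l$ range over the other coordinates gives dimension $\sigma$.

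### A.2 Passing to the Limit

We use the following facts from [19]. Tame functions admit finite $C^1$ cell decompositions. A tame set with empty interior is null. A tame function of one variable is monotone near $0^+$.

**Lemma A.1.** For almost every $(\theta,Q)$, the following hold for all sufficiently small $\varepsilon$. One fixed program is selected throughout a neighborhood of $(\theta,Q,\varepsilon)$. Every word it computes is $C^1$ there. Each special call with argument $s$ and result $w$ satisfies $\nabla w=\lambda\nabla s$ for a tame *slope* $\lambda$. Moreover, $\varepsilon^{-p}\nabla\hat o_t\to\nabla F_t$.

*Proof.* Write $\xi=(\theta,Q)$. Decompose $(\xi,\varepsilon)$-space so that on each open cell the route is constant and all words are $C^1$. Refine it so that each special-function argument is either constant on the cell or avoids the finitely many points where that function is not $C^1$. Take the slope to be 0 in the first case and the derivative in the second.

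The union of the non-open cells has finite fibers over almost every $\xi$. For such $\xi$, the point $(\xi,\varepsilon)$ stays in one open cell for small $\varepsilon$. This proves all but the last claim.

Let $e(\xi,\varepsilon)$ be a coordinate of $\varepsilon^{-p}\hat o_t-F_t$, and let $\partial$ be one partial derivative in $\theta$. By monotonicity, $\partial e$ has a limit in $[-\infty,\infty]$. If that limit is positive, then for some integer $m$ the point $\xi$ lies in

$$X_m=\{\xi:\ (\xi,\varepsilon)\text{ is in an open cell and }\partial e>1/m\text{ for all }0<\varepsilon<1/m\}.$$

If $X_m$ contained a box, integrating $\partial e$ across it would contradict the pointwise convergence $e\to0$ in (6). So each tame set $X_m$ is null. Negative limits are excluded in the same way. ∎

The germs at $0^+$ of tame functions of $\varepsilon$ form an ordered field $\mathcal H$ containing $\mathbb R$. For a subfield $\mathbb G$, let $\lim\mathbb G\subseteq\mathbb R$ be the field of limits of its bounded elements. We write $\operatorname{td}$ for transcendence degree. The next lemma is standard valuation theory.

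**Lemma A.2.** Let $\mathbb G\subseteq\mathbb G'\subseteq\mathcal H$ be fields.

- (a) $\operatorname{td}(\lim\mathbb G'/\lim\mathbb G)\le\operatorname{td}(\mathbb G'/\mathbb G)$.
- (b) Every subspace of $\mathbb G^n$ has a bounded basis whose limits are linearly independent.

*Proof.* (a) Given a nonzero polynomial relation over $\mathbb G$ among bounded germs, divide by a coefficient of largest absolute value and let $\varepsilon\to0$. This gives a nonzero relation among the limits.

(b) Choose a maximal minor of a basis with largest absolute value, and change basis to make that submatrix the identity. By Cramer's rule, all entries are then bounded by 1. ∎

**Choice of input.** By Fubini's theorem, we can fix $\theta$ with three properties: $\dim\Phi_{j\beta}\ge\sigma$ for all $j,\beta$; Lemma A.1 holds for almost every $Q$; and every key-value entry is $C^1$ near $(\theta,\varepsilon)$ for small $\varepsilon$.

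Let $\mathbb K\subseteq\mathcal H$ be generated over $\mathbb Q$ by $\varepsilon$, the coordinates of $\theta$, the constants of all programs, and all key-value entries and their gradients. Then $\mathbb F=\lim\mathbb K$ is countable and does not depend on $Q$.

Now fix $Q$ so that Lemma A.1 holds and

$$\text{the }L'(d+N)\text{ numbers }q_{t,i},\ \alpha_{tj}\text{ are algebraically independent over }\mathbb F.\tag{8}$$

Almost every $Q$ qualifies. Indeed, rational independence of the $c_j$ makes any nonzero polynomial in these quantities a sum of distinct exponentials with polynomial coefficients. It is therefore a nonzero analytic function of the free queries, and there are only countably many such polynomials over $\mathbb F$.

We study the program selected for this $(\theta,Q)$ and small $\varepsilon$.

### A.3 A Spanning Lemma

**Lemma A.3.** Let $\mathbb E\supseteq\mathbb F$ be a subfield of $\mathbb R$ over which the coordinates of $q_t$ and $\alpha_t=(\alpha_{tj})_j$ are algebraically independent. Let $Z\subseteq\mathbb R^n$ have a basis in $\mathbb E^n$ and codimension at most $S(N-d)$. Then $\nabla F_t\,Z$ has codimension at most $b-1$ in $\mathbb R^d$.

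*Proof.* We first recall the argument of [14]: if $U\subseteq\mathbb R^d$ has codimension at least $b$, then

$$\sum_j\dim(U\cap W_j)<bd.\tag{9}$$

Choose independent vectors $a_1,\dots,a_b\perp U$. The Wronskian of the polynomials $a_i\cdot\nu(x)$ is nonzero and has degree at most $b(d-1)$. Its matrix at $x=j$ is $(a_i\cdot u_{j\beta})$, which has nullity at least $\dim(U\cap W_j)$. The Wronskian vanishes at $j$ to at least that order, which proves (9).

Map $Z$ into $\bigoplus_{j,\beta}\Phi_{j\beta}$ by $z\mapsto(\psi_{j\beta}(z;\cdot))$. The image has codimension at most $S(N-d)$. Order the pairs $(j,\beta)$ lexicographically, and call a pair a *pivot* if some element of the image has its first nonzero component there.

Projection onto the pivot components is injective on the image. Hence there are at most $S(N-d)/\sigma=b(N-d)$ non-pivots, and at least $bd$ pivots. For each pivot, choose a witness $z_{j\beta}\in Z\cap\mathbb E^n$.

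Nonzero polynomials over $\mathbb E$ do not vanish at $q_t$. So, for fixed $j$, the vectors $y_j(z_{j\beta};q_t)$ are in echelon form in the basis $(u_{j\beta})_\beta$, and are independent. Let $U$ be their span over all pivots. Then $\sum_j\dim(U\cap W_j)\ge bd$, and (9) gives $\dim U\ge d-b+1$.

Choose a nonzero minor of these vectors of size $d-b+1$. Form the same minor of the vectors $\sum_{j'}X_{j'}\,y_{j'}(z_{j\beta};q_t)$, with indeterminates $X_{j'}$. Terms with $j'<j$ vanish. So under the substitution $X_{j'}=\tau^{j'}$, the lowest coefficient in $\tau$ is the chosen minor. The new minor is thus a nonzero polynomial over $\mathbb E(q_t)$, and it does not vanish at $X=\alpha_t$. Now apply (7). ∎

### A.4 Two Bounds on a Segment

Consider a consecutive segment of the program. Suppose it begins with $m$ occupied registers, makes $x$ key-value loads and $y$ score operations, and stores $n_t$ outputs in row $t$.

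**Lemma A.4 (Few Long Rows).** If $x+m\le S(N-d)$, then $\sum_t(n_t-b+1)_+\le m$.

*Proof.* Score-table entries have zero gradient. By the chain rule, the gradient of each stored output is an $\mathcal H$-linear combination of the gradients of the $m$ initial words and the $x$ loaded key-value entries.

The common kernel of the latter is a subspace of $\mathbb K^n$ of codimension at most $x$. On it, the Jacobian of the stored outputs has rank at most $m$. Take the basis of Lemma A.2(b), multiply the Jacobian by $\varepsilon^{-p}$, and pass to the limit using Lemma A.1. Vanishing minors remain zero. We obtain a subspace $Z_0\subseteq\mathbb R^n$, with a basis over $\mathbb F$ and codimension at most $x$, on which the corresponding rows of $\nabla F$ have rank at most $m$.

Let $Z_t\subseteq Z_{t-1}$ be the subspace annihilated by the $n_t$ relevant rows of $\nabla F_t$. The total drop in dimension is at most $m$, so every $Z_t$ has codimension at most $x+m$.

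The space $Z_{t-1}$ has a basis over $\mathbb F(q_s,\alpha_s:s<t)$. By (8), Lemma A.3 applies to it. Hence step $t$ lowers the dimension by at least $(n_t-b+1)_+$. Sum over $t$. ∎

**Lemma A.5 (Few Rows).** All but at most $m$ of the stored outputs lie in a set of at most $(m+2y)/(N-d)$ rows.

*Proof.* Let $\mathbb G$ be generated over $\mathbb K$ by the free queries, the initial words, the loaded score entries, and the results and slopes of the special calls. Every word in the segment belongs to $\mathbb G$. Put $\mathbb E_0=\lim\mathbb G$. By Lemma A.2(a),

$$\operatorname{td}(\mathbb E_0/\mathbb F)\le L'd+m+2y.$$

Let $\mathbb E_t=\mathbb E_{t-1}(\alpha_t)$ and $e_t=\operatorname{td}(\mathbb E_t/\mathbb E_{t-1})\le N$. Comparing with (8) gives $\sum_t(N-e_t)\le m+2y$. Call row $t$ *open* if $e_t>d$. At most $(m+2y)/(N-d)$ rows are not open. We show that open rows contain at most $m$ stored outputs.

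Choose $z\in\mathbb R^n$ with coordinates algebraically independent over the countable field $\mathbb E_{L'}$. Put $w_t=\nabla F_t\,z\in\mathbb E_t(z)^d$.

*Claim: if $t$ is open, the $d$ coordinates of $w_t$ are algebraically independent over $\mathbb E_{t-1}(z)$.*

Normalizing $\alpha_t$ loses at most one transcendence degree. So there is a set $J$ of $d$ blocks for which $(\pi_{tj})_{j\in J}$ is algebraically independent over $\mathbb E_{t-1}$. For $i\in J$, choose a derivation $\partial_i$ of $\mathbb E_t$ that vanishes on $\mathbb E_{t-1}$ and has $\partial_i\pi_{tj}=\mathbf 1_{i=j}$ for $j\in J$. Extend it to $\mathbb E_t(z)$ by $\partial_iz=0$. By (7),

$$B\,\partial_iw_t=\sum_j(\partial_i\pi_{tj})\,y_j(z;q_t).$$

The determinant of these $d$ vectors is a polynomial in $z$ over $\mathbb E_t$. To see that it is a nonzero polynomial, note that the $\psi_{j\beta}(\cdot;q_t)$ are nonzero linear forms in disjoint sets of variables. So there is a real point at which $y_j=\nu(j)$ for $j\in J$ and $y_j=0$ otherwise. There the determinant is a nonzero Vandermonde determinant. It is therefore nonzero at our generic $z$, and the Jacobian criterion proves the claim.

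Since $w_s\in\mathbb E_{t-1}(z)^d$ for $s<t$, the coordinates of $w_t$ over all open rows are jointly algebraically independent over $\mathbb E_0(z)$.

Let $s_1,\dots,s_m$ be the initial words, and put

$$\mathbb G'=\mathbb G(z,\nabla s_1\cdot z,\dots,\nabla s_m\cdot z).$$

By the chain rule, $\varepsilon^{-p}\nabla\hat o_{ti}\cdot z\in\mathbb G'$ for each stored output. So $\lim\mathbb G'$ contains $z$ and all the corresponding $w_{ti}$. By Lemma A.2(a), its transcendence degree over $\mathbb E_0$ is at most $n+m$. The coordinates of $z$ account for $n$, which leaves at most $m$ stored outputs in open rows. ∎

### A.5 Proofs of the Lower Bounds

*Proof of Theorem 3.2.* First take the whole program as one segment, so that $m=0$ and every $n_t=d$. Lemma A.5 gives $2T_{\rm s}\ge L'(N-d)$. Since $b\le d$, the conclusion of Lemma A.4 fails, so $T_{\rm kv}>S(N-d)$. As $N-d\ge3N/4$, this proves (3).

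Now suppose $M\le NS/4$. Cut the program into at most $1+3T_{\rm kv}/(NS)$ segments, each with at most $\lfloor NS/2\rfloor$ key-value loads. Each satisfies $x+m\le3NS/4\le S(N-d)$, so both lemmas apply.

In each of the rows singled out by Lemma A.5, use $n_t\le(b-1)+(n_t-b+1)_+$. The segment then stores at most

$$2M+(b-1)\frac{M+2y}{N-d}\le3M+\frac{3(b-1)y}{N}$$

outputs. Summing over segments,

$$\frac{Ld}2\le3M+\frac{9MT_{\rm kv}}{NS}+\frac{3(b-1)T_{\rm s}}N.$$

Since $3M\le Ld/4$, inequality (4) follows. ∎

*Proof of the lower bound in Theorem 3.1.* By (3), the cost is $\Omega(LN)$. This suffices if $M\ge d^{p+2}$, because then $d\Lambda/M\le2$.

Otherwise take $b=\min\{b_{\max},\lceil\sqrt{M/d^p}\rceil\}$. Either $bd^p\ge\Lambda/2$, or else $p\ge1$ and $b=r$, in which case $bd^p=\Omega(Bd)$. Thus $S=\Omega(\Lambda)$. Also $b-1\le2M/\Lambda$: if $M\le d^p$ then $b=1$, and otherwise $\Lambda\le2\sqrt{Md^p}$.

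If $M>NS/4\ge dS$, then $d\Lambda/M=O(1)$ and (3) again suffices. If not, both coefficients in (4) are $O(M/\Lambda)$, so the cost is $\Omega(LNd\Lambda/M)$. ∎

*Proof of Corollary 3.3.* Take $b=\min\{r,\lceil d/(72\kappa)\rceil\}$ in case (a), and $b=1$ in case (b). In both cases $S=\Omega(Bd)$ and $(b-1)T_{\rm s}\le LNd/72$.

If $M\le NS/4$, then (4) gives $T_{\rm kv}\ge LNdS/(72M)$. Otherwise (3) gives $T_{\rm kv}\ge3NS/4\ge3(NS)^2/(16M)$. Both bounds are $\Omega(L^2d^2/M)$. ∎

## Appendix B. Analysis of the Kernels

*Proof of the upper bound in Theorem 3.1.* All three kernels below evaluate (1). Put $\mu=M/8$.

**Whole rows.** Keep $\lfloor M/(10d)\rfloor$ queries and their accumulators on chip. For each block, load its centroid and compute one exponential per query. Then stream its tokens, forming the polynomial weights by arithmetic. This gives

$$T_{\rm s}=O(LN),\qquad T_{\rm kv}=O(LNBd^2/M).$$

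The cost is $O(\mathsf C_p)$ whenever $\Lambda=Bd$, and in particular when $p\ge2$ and $B\le d$. From now on assume $\Lambda=d^p+\sqrt{Md^p}$.

**Square tiles, for $p=0$.** Tabulate $\pi$ and the block means of $V$. Multiply them using $b\times b$ output tiles, where $b=\min\{d,\lfloor\sqrt\mu\rfloor\}$. Each tile takes $2bN$ loads, for a total of $O(LN(1+d/\sqrt M))$.

**Narrow tiles, for $p\ge1$.** Use Algorithm 1. By (5), the updates for one run and chunk sum to

$$\sum_{y,a}\phi_{(y,a)}(q_{(x,\tau)})\,(AG)_{xy}[\tau,(a,i)],$$

which is their contribution to (1). So the algorithm is correct.

The matrices $A_\rho,G_\rho,E_\rho$ occupy at most $4gb^3$ words, and the accumulators at most $2gb^3$. Entries of $A_\rho G_\rho$ are computed one at a time when needed. Hence $gb^3\le\mu$ suffices.

We will have $g\le D$ and $b\le d$, so $N\ge d^C$ ensures at least one full run and one full tile. The number of loads is at most

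$$\Big\lceil\frac L{gb^2}\Big\rceil\Big\lceil\frac db\Big\rceil\Big\lceil\frac N{g^{k+1}b}\Big\rceil\Big\lceil\frac D{gb}\Big\rceil\,g^{k+1+\gamma}\cdot4gb^3=O\Big(LN\,\frac db\Big\lceil\frac D{gb}\Big\rceil g^\gamma\Big).\tag{10}$$

Take $b=\min\{d,\max\{1,\lfloor\sqrt{\mu/D}\rfloor\}\}$. Let $g$ be the largest power of $g_0$ not exceeding $\min\{D/b,\mu/b^3\}$. This minimum is at least 1, because $b\le d\le D$ and because $b>1$ implies $\mu/b^2\ge D$.

These choices give $gb\ge\min\{D,\mu\}/g_0$. If $\mu\ge D$, then (10) is $O(LN(1+d\sqrt{D/M})D^\gamma)$. If $\mu<D$, it is $O(LN(dD/M)D^\gamma)$. Since $D=\Theta(d^p)$, replacing $\gamma$ by $\gamma/p$ completes the proof. ∎

*Proof of Proposition 4.1.* Run Algorithm 1 with $p=1$, $g=1$ and $b=\lfloor\mu^{1/3}\rfloor$. There is then a single ordinary product, and $E$ consists of query coordinates and the constant 1.

Compute the $b^2\times b$ score matrix on chip at the start of each run, by streaming the coordinates of its queries and centroids. This takes $(b^2+b)d$ loads and $b^3$ exponentials. Keep that matrix while processing all chunks, which takes $O(db^2)$ further loads. There are $O(LNd/b^4)$ triples of tile, slice and run, so the cost is $O(LNd^2/b^2)$. ∎

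*Proof of Proposition 4.2.* Coppersmith [18] proved $\omega(1,1,0.17)=2$. Put $s=(D(d+1))^6$ and assume $N\ge s$. Compute $Q\bar K^\top$, exponentiate it, and multiply the result by the $N\times D(d+1)$ matrix $H$.

Each of these two products splits into $O(LN/s^2)$ products with two dimensions equal to $s$ and the third at most $s^{1/6}$. They take $O(LNs^{\gamma'})$ operations for any $\gamma'>0$, which is $O(LNd^\gamma)$ for small enough $\gamma'$. Forming $H$ and contracting with the $\phi_a(q_t)$ take $O(LDd)=O(LN)$ more operations. ∎
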